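# Lower bounds on positional counts for Condorcet-consistent social decision rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** A count of a set of alternatives reports how many voters put each member in each position once the set is moved to the top of every ballot. We study deterministic rules that read $r$ adaptively chosen counts of a profile of linear orders on $m$ alternatives. Let $\varepsilon_r(m)$ be the supremum of the fractions $\varepsilon$ such that, for every number of voters, some such rule always elects an alternative that wins each duel with support at least $1-\varepsilon$. We determine $\varepsilon_1(m)$ exactly and show that a scoring rule with triangular numbers as weights is optimal. We prove that $\varepsilon_r(m)$ is within absolute constant factors of $\frac12(2/m)^{1/(2r)}$, and asymptotic to it for fixed $r$ as $m$ grows. In sufficiently large electorates, Condorcet consistency requires exactly $m-1$ counts.

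Social decision rule - Condorcet-consistency - Top consistency - Scoring rule - Supermajority

## 1 Introduction

Many social decision rules (SDRs) look only at the positions of alternatives. A scoring rule counts positions once, and so does a nonlinear rule such as the median rank rule. Plurality with runoff counts twice. The elimination method of Nanson (1882) counts up to $m-1$ times for $m$ alternatives. It always elects an alternative that beats all others, which scoring rules do not (see Fishburn, 1974).

Yonta Mekuko et al. (2021) give an axiomatic account of this divide. They characterize Condorcet-consistent SDRs by *top consistency* (TC), *top symmetry* (TS), *top monotonicity* (TM) and *top rationality* (TR). These axioms concern the profiles obtained by moving two alternatives to the top of every ballot. They also prove that scoring rules violate TC with $n\neq3$ voters. We ask how far the conflict between their axioms and positional rules extends. We allow a rule to top-shift any set, count positions, repeat this adaptively, and process the results in any way.

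Quantitative forms of the conflict are known for scoring rules. Baharad and Nitzan (2003) obtain $(m-1)/m$ as the quota for the Borda rule to respect a supermajority Condorcet winner. Courtin et al. (2015) study quota conditions for a supermajority form of Condorcet consistency under simple and sequential scoring rules. Kondratev and Nesterov (2020) compute quotas for mutual majorities.

Other work concerns the information that a rule uses. Boehmer et al. (2023) examine which alternatives can be Condorcet winners given a single table of positions. Balasubramanian et al. (1997) and Procaccia (2008) determine the number of pairwise queries needed to decide whether a Condorcet winner exists. Halpern et al. (2024) consider queries on sets of bounded size. We know of no earlier bound relating the quota to the number of unrestricted positional counts.

Say that a rule *tolerates* $\varepsilon$ if it elects any alternative that is opposed by at most a fraction $\varepsilon$ of the voters in each duel. TC, TS and TM force this property as soon as TR holds for duels that are this one-sided. For deterministic rules and linear orders, we prove three results.

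- With one count, the threshold is exactly
$$\max_{k\ge1}\frac{2k}{k(k+1)+2(m-1)}\sim\frac1{\sqrt{2m}}.$$
A scoring vector of the form $(\ldots,10,6,3,1,0,\ldots,0)$ is optimal, even among nonlinear rules. For $100$ alternatives, support of $93.2\%$ is enough, while the Borda quota is $99\%$.
- With $r$ counts, the threshold valid for all electorates is within absolute constant factors of $\frac12(2/m)^{1/(2r)}$. For fixed $r$, it is asymptotic to this value as $m\to\infty$. Elimination with triangular scores is then asymptotically optimal, although other rules may combine earlier counts or recall eliminated alternatives.
- With the four original axioms and sufficiently many voters, exactly $m-1$ counts are needed.

Section 2 sets out the model. Section 3 relates tolerance to the axioms and treats one count, which also settles the three-voter case left aside by Yonta Mekuko et al. Section 4 treats several counts, and Section 5 treats simple majority.

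## 2 Notations and definitions

Let $N$ be a set of $n\ge2$ voters and $A$ a set of $m\ge3$ alternatives. We write $W^N$ for the profiles of weak orders and $L^N$ for the profiles of linear orders. An SDR $C$ assigns a nonempty subset of $A$ to each $R\in W^N$. We also use the following notation.

- $n(x,y,R)$ is the number of voters who strictly prefer $x$ to $y$.
- $rg(x,l)$ is the position of $x$ in a linear order $l$, the best position being $1$.
- $R^B$, the *top-shift* of $B\subseteq A$, puts $B$ above $A\setminus B$ on every ballot and keeps the order within both sets. A profile of the form $R^{\{x,y\}}$ is a *2-profile*.
- $CW(R)$ is the set of all $x$ with $n(x,y,R)\ge n(y,x,R)$ for every $y$. An SDR is *Condorcet-consistent* if it selects $CW(R)$ whenever this set is nonempty.
- $\mathcal N_C(R)=\{x: x\in C(R^{\{x,y\}})\text{ for all }y\ne x\}$ is the *nice set*.
- $R\vartriangleright^{x,z}Q$ means that no voter's comparison of $x$ with another alternative is worse for $x$ in $Q$ than in $R$, and that some voter strictly prefers $x$ to $z$ in $Q$ but not in $R$.

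**Definition 1** (Yonta Mekuko et al., 2021). An SDR $C$ satisfies

1. TC if $C(R)=\mathcal N_C(R)$ whenever $\mathcal N_C(R)\neq\emptyset$;
2. TS if it is anonymous and neutral on 2-profiles;
3. TM if $x\in C(R^{\{x,y\}})$ and $R\vartriangleright^{x,z}Q$ imply $x\in C(Q^{\{x,y\}})$ and $z\notin C(Q^{\{x,y\}})$;
4. TR if $C(R^{\{x,y\}})\cap\{x,y\}\ne\emptyset$ for all $R$ and all $x\ne y$.

For $0\le\varepsilon<1/2$, let $\mathrm{TR}_\varepsilon$ be the restriction of TR to those $R\in L^N$ and $x\neq y$ with $n(y,x,R)\le\varepsilon n$.

**Definition 2.** The *count* of $B\subseteq A$ in $R\in L^N$ is the table of numbers
$$\#\{i\in N: rg(x,R_i^B)=t\},\qquad x\in B,\quad 1\le t\le|B|.$$
An *$r$-count procedure* deterministically chooses $r$ sets in succession, learns the count of each before choosing the next, and outputs a nonempty subset of $A$. It may depend on $n$ and $A$ in any way. An *$r$-count SDR* is an SDR whose restriction to $L^N$ is computed by such a procedure.

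An *$L$-scoring SDR* agrees on $L^N$ with a scoring rule whose vector satisfies $\alpha_1\ge\dots\ge\alpha_m$ and $\alpha_1>\alpha_m$. It is a one-count SDR.

**Definition 3.** Let $0\le\varepsilon<1/2$. An alternative $x$ is an *$\varepsilon$-winner* in $R\in L^N$ if $n(y,x,R)\le\varepsilon n$ for all $y\ne x$. A procedure or SDR *tolerates* $\varepsilon$ if it selects $\{x\}$ whenever $x$ is an $\varepsilon$-winner. We let $\varepsilon_r(m)$ be the supremum of those $\varepsilon$ that, for every $n$, are tolerated by some $r$-count procedure.

## 3 Highlights on tolerance and the case of one count

### 3.1 Consequences of weakening top rationality

The first result translates bounds on tolerance into statements about the axioms. Its first part adapts the argument of Propositions 3 and 4 of Yonta Mekuko et al. (2021).

**Proposition 1.** *(i) Any SDR satisfying TC, TS, TM and $\mathrm{TR}_\varepsilon$ tolerates $\varepsilon$.*

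*(ii) If an $r$-count procedure starts by counting $A$ and tolerates $\varepsilon$, then some $r$-count SDR satisfies TC, TS, TM and $\mathrm{TR}_\varepsilon$.*

**Proof.** (i) Let $R,Q\in L^N$ with $x\in C(R^{\{x,y\}})$. Suppose that the set of voters preferring $x$ to $y$ in $Q$ strictly contains the corresponding set in $R$. Obtain $H$ from $R$ by moving $x$ and $y$ to the bottom, keeping their relative order. Then $H^{\{x,y\}}=R^{\{x,y\}}$, and $H\vartriangleright^{x,z}Q^{\{x,y\}}$ for every $z\neq x$. So TM gives $C(Q^{\{x,y\}})=\{x\}$. Using TS to rename voters and alternatives, we get, for all $R,Q\in L^N$,
$$a\in C(R^{\{a,b\}})\ \text{ and }\ n(x,y,Q)>n(a,b,R)\quad\Longrightarrow\quad C(Q^{\{x,y\}})=\{x\}.$$

Now let $x$ be an $\varepsilon$-winner in $R$ and let $y\neq x$. Taking $Q=R$ and $(a,b)=(y,x)$ shows that $y\in C(R^{\{x,y\}})$ is impossible. By $\mathrm{TR}_\varepsilon$, we have $x\in C(R^{\{x,y\}})$. Hence $\mathcal N_C(R)=\{x\}$, and TC applies.

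(ii) Call $x$ *strong* in $R\in W^N$ if $n(x,y,R)\ge(1-\varepsilon)n$ for all $y\ne x$. Define $C(R)$ by the first of the following clauses that applies:

- $\{x\}$, if $x$ is strong;
- $A\setminus\{x,y\}$, if $R$ is a 2-profile with top pair $\{x,y\}$;
- the output of the procedure, if $R\in L^N$;
- $A$ otherwise.

On $L^N$, the count of $A$ reveals whether $R$ is a 2-profile and, if so, determines $C(R)$. On the other linear profiles, $C$ agrees with the procedure. Thus $C$ is an $r$-count SDR, and it clearly satisfies TS.

Moreover, $x\in C(R^{\{x,y\}})$ if and only if $n(x,y,R)\ge(1-\varepsilon)n$, and in that case $C(R^{\{x,y\}})=\{x\}$. This gives TM and $\mathrm{TR}_\varepsilon$. It also shows that the nice set is the set of strong alternatives, which gives TC. ∎

### 3.2 Triangular scores

For an integer $k\ge1$, the *triangular scores* of order $k$ are
$$\alpha_t=\sum_{j\ge t}\max(k+1-j,0),\qquad t\ge1.$$
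Thus $\alpha_1=k(k+1)/2$, and order $3$ gives $6,3,1,0,0,\ldots$ The next result also holds for $m=2$.

**Proposition 2.** *Let $2\le s\le m$ be an integer and let $x$ be an $\varepsilon$-winner, where*
$$\varepsilon<\frac{s\,\bigl(k-(s-2)/3\bigr)}{k(k+1)+s(m-1)}.\tag{1}$$
*Then $x$ is among the $s-1$ alternatives with the highest triangular scores of order $k$, however ties are broken. With $\tau=\frac12\sqrt{s/m}$ and $k=\lceil\sqrt{sm}\,\rceil$, condition (1) holds whenever $\varepsilon<\tau(1-\tau)$.*

**Proof.** Let $Y$ be any set of $\ell=s-1$ alternatives other than $x$. Consider a voter who ranks $p$ alternatives above $x$, of which $a$ lie in $Y$. List $Y$ as $y_1,\dots,y_\ell$, starting with the members below $x$ in this voter's order.

If $y_i$ is below $x$, it receives at most $\alpha_{p+1+i}$ points. Otherwise it receives at most $\alpha_1\le\alpha_1+\alpha_{p+1+i}$. Also,
$$\alpha_{p+1}-\alpha_{p+1+i}\ge i(k-p)-\frac{i(i-1)}2.$$
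Summing over $i$, the total lead of $x$ over the members of $Y$ on this ballot is at least
$$\frac{\ell s}2\Bigl(k-p-\frac{s-2}3\Bigr)-a\,\frac{k(k+1)}2.$$
Over all voters, the mean of $p$ is at most $\varepsilon(m-1)$ and the mean of $a$ is at most $\varepsilon\ell$. By (1), the mean lead is positive. So every such $Y$ has a member whose score is strictly below that of $x$, which proves the first claim.

Put $u=\sqrt{sm}$ and $k=\lceil u\rceil$, so that $\tau=s/(2u)$. Since $k+1+s(m-1)/k\le2u+2$, the right side of (1) is at least
$$\frac s{2u+2}\Bigl(1-\frac{s-2}{3u}\Bigr)\ge\tau\Bigl(1-\frac{s+1}{3u}\Bigr)\ge\tau(1-\tau).\qquad∎$$

### 3.3 One count: a characterization

Define
$$e(m)=\max_{k\ge1}\frac{2k}{k(k+1)+2(m-1)},$$
where $k$ ranges over the integers. This quantity decreases with $m$, with $e(3)=2/5$ and $e(4)=1/3$.

**Theorem 1.** *Let $d$ be an integer with $0\le d<n/2$. Some one-count procedure tolerates $d/n$ if and only if $d/n<e(m)$. In that case a triangular scoring rule does. In particular, $\varepsilon_1(m)=e(m)$.*

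**Proof.** **Sufficiency:** apply Proposition 2 with $s=2$ and a maximizing $k$.

**Necessity:** a procedure that omits an alternative $z$ from its count cannot tell whether $z$ is first or last in a unanimous profile. We may therefore assume that it counts $A$.

Suppose that $d/n\ge e(m)$. Write $n=kd+b$ with $0<b\le d$, so that $k\ge2$. The inequality $d/n\ge 2k/(k(k+1)+2(m-1))$ becomes
$$kb+d\,\frac{k(k-1)}2\le d(m-1).\tag{2}$$
In particular $k-1\le k(k-1)/2<m-1$, so $k+1\le m$.

Divide the voters into $b$ groups of size $k+1$ and $d-b$ groups of size $k$. Fix two alternatives $x$ and $y$. In a group of size $T$, give them the pairs of positions
$$(1,2),\ (2,3),\ \dots,\ (T-1,T),\ (T,1).$$
Exactly $d$ voters prefer $y$ to $x$. The total number of places above $x$ is the left side of (2), so at most $d(m-2)$ of these places are still vacant. Each ballot has at most $k-1\le m-2$ such vacancies.

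Fill these vacancies ballot by ballot, running cyclically through the other $m-2$ alternatives. No alternative is repeated on a ballot, and each is used at most $d$ times. Complete the ballots below $x$ arbitrarily. Then $x$ is a $(d/n)$-winner.

The alternatives $x$ and $y$ occupy every position equally often. Exchanging them on all ballots therefore preserves the count of $A$ and makes $y$ a $(d/n)$-winner. The procedure fails on one of the two profiles. ∎

**Remark 1.** *For $n=3$, an $L$-scoring SDR satisfying TC exists if and only if $m=3$.*

If $\alpha_1=\alpha_2$, the nice set of every linear profile is $A$, so TC fails at a unanimous profile. If $\alpha_1>\alpha_2$, the nice set of a linear profile is $CW(R)$. Then TC forces tolerance of $1/3$, and Theorem 1 gives $m=3$.

Conversely, for $m=3$, use the vector $(3,1,0)$ on $L^N$ and any Condorcet-consistent rule elsewhere. This SDR is Condorcet-consistent by Proposition 2. Every Condorcet-consistent SDR satisfies TC (Yonta Mekuko et al., 2021, Proposition 1).

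## 4 Several counts

A procedure with several counts can compare overlapping sets and revisit alternatives that have lost. A lower bound must therefore keep all earlier answers valid while it hides the winner from the next count.

### 4.1 Hard families

A *population* on a finite set $K$ is a random linear order of $K$ with rational probabilities. Its *position matrix* has one row for each alternative, giving the law of its position.

For the induction, we reveal more than a count. The *record* of $B\subseteq K$ gives, for each $a\in B$, the joint law of the position of $a$ and the set of positions occupied by $B$. It determines the count of $B$ divided by the number of voters. The record of $K$ is equivalent to the position matrix, and the record of $\emptyset$ is empty.

**Definition 4.** A *family* on $K$ is a finite collection of populations, each with a *marked* alternative. Its *error* is the largest value of $\Pr(y\succ x)$, taken over all its members, with $x$ the mark and $y\neq x$.

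A family is *$0$-hard* if two members have different marks. It is *$(k+1)$-hard* if, for every $B\subseteq K$, it has a $k$-hard subfamily on which the record of $B$ is constant.

An $r$-hard family on $A$ with error at most $\varepsilon<1/2$ proves that $\varepsilon_r(m)\le\varepsilon$. Indeed, let $n\ge2$ be a common denominator of its probabilities. Follow any procedure, passing at each count to the subfamily given by the definition. At the end, two profiles with different $\varepsilon$-winners have produced the same answers.

We next embed one family in a larger set of alternatives. For $S\subseteq K$, a *template* is a linear order on $K\setminus S$ together with $|S|$ numbered slots. It turns an order $\sigma$ of $S$ into an order of $K$ by putting the $j$th alternative of $\sigma$ in slot $j$. The slots need not appear in numerical order.

A *host* is a rational lottery over templates and fixed orders of $K$, drawn independently of $\sigma$. A fixed order ignores $\sigma$. A host $H$ turns a family $\mathcal F$ on $S$ into a family $H(\mathcal F)$ on $K$ with the same marks.

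**Proposition 3.** *If $\mathcal F$ is $k$-hard, then so is $H(\mathcal F)$. The record of $B$ is constant on $H(\mathcal F)$ if $B\cap S=\emptyset$. It is also constant if $S\subseteq B$ and all members of $\mathcal F$ have the same position matrix.*

**Proof.** Fix a template. The set of positions of $B$ is a function of the set of positions of $B\cap S$ in $\sigma$. The position of $a\in B\cap S$ is a function of its position in $\sigma$, and the position of $a\in B\setminus S$ is constant.

Averaging over the host shows that the record of $B$ depends only on $H$ and on the original record of $B\cap S$. This gives the last two claims directly, and the first by induction on $k$. ∎

### 4.2 Hiding the winner by rotation

The next construction uses the cyclic shifts familiar from Condorcet's paradox. A random shift gives all slots the same law, but it rarely reverses two nearby slots.

**Proposition 4.** *Let $\lambda\ge2$ and $k\ge0$ be integers. Every set $K$ with $|K|\ge2(\lambda^2+2)^k$ carries a $k$-hard family with error at most $2/\lambda$.*

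**Proof.** We show by induction that the family can be chosen so that, in each member, the mark $x$ and every $y\ne x$ satisfy
$$\Pr(y\succ x)+\frac{\mathbb E\,|rg(x)-rg(y)|}{\lambda|K|}\le\frac2\lambda.\tag{3}$$
The second term is always at most $1/\lambda$. For $k=0$, take two deterministic orders with different first alternatives, and mark these alternatives.

Assume the claim for $k$. Put $s=2(\lambda^2+2)^k$ and let $|K|\ge(\lambda^2+2)s$. For each $B\subseteq K$, we build a $k$-hard family that satisfies (3) and has a constant record of $B$. The union of these families is $(k+1)$-hard.

*Case 1: $|K\setminus B|\ge s$.* Take the inductive family on an $s$-element set $S\subseteq K\setminus B$. Put the other alternatives below $S$ in a fixed order. Proposition 3 applies, and (3) is preserved.

*Case 2: $|K\setminus B|<s$.* Take the inductive family on an $s$-element set $S\subseteq B$. Put $Z=B\setminus S$ and $T=2\lambda s$. Then $|Z|\ge\lambda^2s$ and $T\le|B|$.

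Define a host as follows. Draw $u$ uniformly modulo $T$, and put slot $j$ at the position in $\{1,\dots,T\}$ congruent to $u+j$. Fill the rest of the first $|B|$ positions with $Z$ in uniformly random order. Put $K\setminus B$ last in a fixed order.

The set $B$ always occupies the first $|B|$ positions. Each member of $S$ is uniform on $\{1,\dots,T\}$, and the positions of the members of $Z$ do not depend on the original population. So the record of $B$ is constant, and Proposition 3 gives hardness.

It remains to check (3). For $y\notin B$, the first term is zero. For $y\in Z$, symmetry bounds it by $T/(2|Z|)\le1/\lambda$.

Finally, let $y\in S$. If $x$ and $y$ are at distance $\delta$ in $\sigma$, the passage from position $T$ to position $1$ falls between them with probability $\delta/T$. Their distance is then $T-\delta$. Otherwise their order and distance are unchanged. Write $\Delta=\mathbb E\delta$. The first term of (3) grows by at most $\Delta/T$, and the new mean distance is at most $2\Delta$. Since $|K|\ge4s$,
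$$\frac\Delta T+\frac{2\Delta}{\lambda|K|}\le\frac\Delta{\lambda s},$$
so (3) is preserved. ∎

### 4.3 Hiding the winner among decoys

Proposition 4 loses a constant factor because the errors of consecutive rotations add up. To remove this loss, we keep a large set of decoys. If the next count omits too many decoys, one of them becomes the winner. Otherwise they serve to hide the winner from that count.

We first need a way to turn approximately equal position matrices into equal ones.

**Proposition 5.** *Suppose that at most $T$ objects are randomly placed on distinct positions in $\{1,\dots,2T\}$, object $i$ having law $\rho_i$. Let $\rho_i^*$ be target laws on these positions, and let $0<\eta<1$ satisfy $|\rho_i(t)-\rho_i^*(t)|\le\eta/(2T)$ for all $i,t$. Assume that all data are rational. Then there is a second rational random placement such that using it with probability $\eta$, and the first one otherwise, gives each object $i$ the law $(1-\eta)\rho_i^*+\eta/(2T)$.*

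**Proof.** Put
$$c_i(t)=\frac1{2T}+\frac{1-\eta}\eta\bigl(\rho_i^*(t)-\rho_i(t)\bigr).$$
These entries lie in $[0,1/T]$. Each row sums to $1$, and each column sums to at most $1$. Add identical rows to obtain a doubly stochastic matrix of order $2T$. By the theorem of Birkhoff (1946), this matrix is a convex combination of permutation matrices, and the weights can be taken rational. This gives a placement with laws $c_i$, as required. ∎

**Proposition 6.** *Fix $k\ge1$ and let the integer $\lambda$ tend to infinity. There is a $(k-1)$-hard family on a disjoint union $S\cup Z$ such that:*

1. *$|Z|=2\lambda^{2k}$, $|S|=O(\lambda^{2k-2})$, and all marks lie in $S$;*
2. *all members have the same position matrix, in which the rows of $Z$ are identical and $S$ is confined to the first $O(\lambda^{2k-1})$ positions;*
3. *the error is at most $(1+o(1))/(2\lambda)$.*

**Proof.** For $k=1$, let $S=\{x,y\}$ and $T=2\lambda$. Give $(x,y)$ a uniformly random pair of positions among $(1,2),\dots,(T-1,T),(T,1)$. Fill the other positions with $Z$ uniformly at random, and mark $x$. The second member is obtained by exchanging $x$ and $y$. The error is at most $\max\{1/T,\ T/(2|Z|)\}=1/(2\lambda)$.

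Assume the result for $k$, with a family $\mathcal G$ on $S'\cup Z'$. Put $s=|Z'|=2\lambda^{2k}$, and let the integer $h=O(s/\lambda)$ bound the positions of $S'$. Proposition 4 with parameter $4\lambda$ gives a second $(k-1)$-hard family $\mathcal G_0$, with error at most $1/(2\lambda)$, on
$$p=2(16\lambda^2+2)^{k-1}=O(s/\lambda^2)$$
alternatives. Take disjoint sets $M$, $D$ and $Z$ with
$$|M|=|S'|+p,\qquad |D|=s+p,\qquad |Z|=\lambda^2s.$$
The members of $D$ are the decoys. Set
$$S=M\cup D,\qquad T=\lambda s,\qquad w=\lceil\sqrt\lambda\,\rceil s,\qquad \eta=1/\lceil\lambda^{5/4}\rceil.$$
Note that $|S|=s+O(s/\lambda^2)$. Throughout, $\lambda$ is sufficiently large.

*The target laws.* Let $U=1+U_1+U_2$, where $U_1$ and $U_2$ are independent and uniform on $\{0,\dots,T-1\}$ and $\{0,\dots,w-1\}$. Its law $f$, and a shifted average $g$, are
$$f(t)=\frac{\max\{0,\min(t,w,T+w-t)\}}{Tw},\qquad g(t)=\frac1s\sum_{j=0}^{s-1}f(t-j).$$
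The target is $f$ for members of $M$ and $g$ for members of $D$. Both laws are supported in $[1,T+w+s]$, have mean $(1+o(1))T/2$, and change by at most $1/(Tw)$ between consecutive integers. We use two further facts.

(a) Let $J$ be an integer offset independent of $U$. Suppose that $J$ can be coupled with $J^*$ so that $\mathbb E|J-J^*|=O(s/\lambda)$, where $J^*$ is either zero or uniform on $\{0,\dots,s-1\}$. Then at every position, the law of $U+J$ differs from $f$ or $g$, respectively, by
$$O\Bigl(\frac s{\lambda Tw}\Bigr)=O\Bigl(\frac{\lambda^{-3/2}}T\Bigr)\le\frac\eta{2T}.$$
The same bound holds between $g$ and its shift by $O(s/\lambda)$.

(b) There is a rational coupling of $U$ with a variable $V$ of law $g$ such that $\Pr(U\ne V)\le1/(2\lambda)$, and such that $U<w+s$ and $V>T$ whenever $U\ne V$.

To see (b), note that shifting $U_1$ by $j$ changes its law by $j/T$ in total variation. So the total variation distance between $f$ and $g$ is at most $s/(2T)=1/(2\lambda)$. In a maximal coupling, $U\ne V$ implies $f(U)>g(U)$ and $g(V)>f(V)$. Since $f$ is nondecreasing up to $T$ and nonincreasing from $w$ on, these inequalities force $U<w+s$ and $V>T$.

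*The hosts.* Fix $B\subseteq S\cup Z$. In each case below, we give a preliminary placement of $S$ in the first $2T$ positions and correct it by Proposition 5. We then fill all remaining positions with $Z$ uniformly at random.

*Case 1: $|M\setminus B|\le p$ and $|D\setminus B|\le p$.* Identify $S'$ with a subset of $M\cap B$ and $Z'$ with a subset of $D\cap B$, and use $\mathcal G$. Given an order of $S'\cup Z'$, form a list in three parts:

- the first $h$ entries of the order;
- the $p$ members of $M\setminus S'$, in a fixed order;
- the remaining entries of the order, with the $p$ members of $D\setminus Z'$ inserted at uniformly random distinct places within this part.

Place the list on positions $U,U+1,\dots$

Every member of $M$ has offset less than $h+p=O(s/\lambda)$. Since the rows of $Z'$ are identical, a member of $Z'$ is in the first part with probability at most $h/s=O(1/\lambda)$. Conditional on not being there, its offset is uniform on $\{h+p,\dots,|S|-1\}$. The members of $D\setminus Z'$ have this same uniform offset. Thus (a) applies to every member of $S$.

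The resulting laws are the same for all members of $\mathcal G$, because they depend only on the position matrix. We apply Proposition 5 with the alternatives of $S$ as objects, so the correction consists of fixed orders. Since $S'\cup Z'\subseteq B$, the record of $B$ is constant by Proposition 3.

*Case 2: $|M\setminus B|>p$.* Use $\mathcal G_0$ on a $p$-element set $P\subseteq M\setminus B$. Starting at position $U$, place slots $1,\dots,p$, then $M\setminus P$ in a fixed order, then $D$ in uniformly random order. Every slot has target $f$.

*Case 3: $|M\setminus B|\le p$ and $|D\setminus B|>p$.* Use $\mathcal G_0$ on a $p$-element set $P\subseteq D\setminus B$. Put slots $1,\dots,p$ at positions $V,\dots,V+p-1$, each with target $g$. Starting at position $U+p$, place $M$ in a fixed order, then $D\setminus P$ in uniformly random order. There is no collision, since by (b) either $V=U$ or $U+|S|<T<V$.

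In Cases 2 and 3, fact (a) applies to the slots and to the alternatives of $S\setminus P$. We take these as the objects in Proposition 5, so the correction consists of templates. After correction all slots have the same law. Each member of $P$ therefore has that law, whichever member of $\mathcal G_0$ is used. Since $P\cap B=\emptyset$, the record of $B$ is constant by Proposition 3.

*Verification.* Each case gives a $(k-1)$-hard family, so the union over all $B$ is $k$-hard. In every member, the rows of $M$ equal $(1-\eta)f+\eta/(2T)$ on $\{1,\dots,2T\}$, and the rows of $D$ equal $(1-\eta)g+\eta/(2T)$. The members of $Z$ share the remainder equally. This proves properties 1 and 2 for $k+1$.

Let $x$ be the mark. For $z\in Z$, symmetry gives
$$\Pr(z\succ x)\le\frac{\mathbb E\,rg(x)}{|Z|}=\frac{(1+o(1))T}{2\lambda^2s}=\frac{1+o(1)}{2\lambda}.$$
Each preliminary placement preserves the order drawn from $\mathcal G$ or $\mathcal G_0$. It also puts $x$ above every member of $S$ outside that order, except in Case 3 when $U\ne V$. The correction adds at most $\eta=o(1/\lambda)$ to the probability that a member of $S$ precedes $x$. This proves property 3. ∎

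### 4.4 The optimal tolerance

**Theorem 2.** *For $m\ge3$ and $r\ge1$, put $\theta=\frac12(2/m)^{1/(2r)}$. Then*
$$\theta(1-\theta)\le\varepsilon_r(m)\le6\theta.$$
*For each fixed $r$, as $m\to\infty$,*
$$\varepsilon_r(m)=\bigl(1+o(1)\bigr)\,\frac12\Bigl(\frac2m\Bigr)^{1/(2r)}.$$

**Proof.** **Lower bound:** let $\varepsilon<\theta(1-\theta)$ and $\beta=4\theta^2$. Put $m_0=m$ and $m_i=\lceil\beta^im\rceil-1$ for $1\le i\le r$. This sequence is nonincreasing, and $m_r=1$.

At stage $i$ we reduce the surviving alternatives from $m_{i-1}$ to $m_i$, doing nothing if these numbers are equal. Otherwise, $s=m_i+1$ satisfies $2\le s\le m_{i-1}$ and $s\ge\beta m_{i-1}$. Hence $\tau=\frac12\sqrt{s/m_{i-1}}$ lies in $[\theta,1/2]$, and $\varepsilon<\tau(1-\tau)$.

Count the survivors and keep the $m_i$ with the highest triangular scores of order $\lceil\sqrt{sm_{i-1}}\,\rceil$. An $\varepsilon$-winner remains one when other alternatives are removed, so by Proposition 2 it survives every stage.

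**Upper bound:** put $\xi=1/(2\theta)$, so that $m=2\xi^{2r}$. If $\xi\le6$, then $6\theta\ge1/2$ and there is nothing to prove. Otherwise, $\lambda=\lfloor\xi\rfloor-1$ satisfies $\lambda\ge2\xi/3$ and $\lambda^2+2\le\xi^2$. Proposition 4 gives an $r$-hard family on $A$ with error at most $2/\lambda\le6\theta$.

**Asymptotic value:** fix $r$ and $0<\gamma<1$, and put $\lambda=\lfloor(1-\gamma)\xi\rfloor$. Proposition 6 gives an $(r-1)$-hard family $\mathcal G$, with a common position matrix, on $q=(2+o(1))\lambda^{2r}$ alternatives. Proposition 4 with parameter $4\lambda$ gives an $(r-1)$-hard family $\mathcal G_0$ on $p=O(\lambda^{2r-2})$ alternatives. Both have error at most $(1+o(1))/(2\lambda)$, and $p+q\le m$ for large $m$.

Let $B\subseteq A$. If $|A\setminus B|\ge p$, use $\mathcal G_0$ on a subset of $A\setminus B$. Otherwise $|B|\ge q$, and we use $\mathcal G$ on a subset of $B$. In both cases, put the other alternatives last in a fixed order. By Proposition 3, this gives an $(r-1)$-hard family with a constant record of $B$.

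The union over all $B$ is $r$-hard. Hence $\varepsilon_r(m)\le(1+o(1))\theta/(1-\gamma)$. Since $\gamma$ is arbitrary and $\theta\to0$, this matches the lower bound. ∎

The elimination procedure starts by counting $A$. By Proposition 1, an $r$-count SDR satisfying TC, TS, TM and $\mathrm{TR}_\varepsilon$ therefore exists for every $n$ if $\varepsilon<\theta(1-\theta)$. If $\varepsilon>\varepsilon_r(m)$, there is an $n$ for which none exists.

**Remark 2.** *For each fixed $0<\varepsilon<1/2$, the number of counts needed to tolerate $\varepsilon$ in all electorates is $\Theta(\log m)$.*

Theorem 2 gives $r\ge\log(m/2)/(2\log(3/\varepsilon))$. For the other direction, among $j$ survivors keep those whose mean position is at most $1+\varepsilon(j-1)$. These include any $\varepsilon$-winner. If $j'\ge1$ are kept, their average position is at least $(j'+1)/2$, so $j'-1\le2\varepsilon(j-1)$.

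## 5 Condorcet domain and simple majority

With the full TR axiom, a rule must respect arbitrarily narrow majorities, and the number of counts becomes linear in $m$. Call $x$ a *strict Condorcet winner* if $n(x,y,R)>n(y,x,R)$ for all $y\ne x$. A knockout tournament finds such a winner with $m-1$ counts of pairs. We show that counting larger sets cannot save even one step.

The proof encodes majority margins in the manner of McGarvey (1953). It then perturbs them orthogonally to the earlier queries. Hadiji et al. (2023) use an adversary of this general kind to show that finding an exact mixed equilibrium of an $m\times m$ zero-sum game needs at least $m/2-1$ matrix-vector queries.

**Theorem 3.** *For each $m\ge3$ there is an $n_0$ such that, for all $n\ge n_0$, an $r$-count SDR satisfying TC, TS, TM and TR exists if and only if $r\ge m-1$. The lower bound holds for every procedure that selects exactly the strict Condorcet winner whenever there is one.*

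**Proof.** **Sufficiency:** write $A=\{a_1,\dots,a_m\}$ and count $\{a_1,\dots,a_j\}$ for $j=2,\dots,m$. For $i<j$, adding $a_j$ increases the sum of the positions of $a_i$ by $n(a_j,a_i,R)$. So these counts determine $CW(R)$. The SDR that selects $CW(R)$ when it is nonempty, and $A$ otherwise, is Condorcet-consistent. It therefore satisfies the four axioms (Yonta Mekuko et al., 2021, Theorem 1).

**Necessity:** by Proposition 1, the four axioms force the selection of exactly the strict Condorcet winner on $L^N$, when there is one. We show that $m-2$ counts cannot achieve this.

*Step 1: from matrices to profiles.* Let $X$ be an integer skew-symmetric matrix indexed by $A$, with entries bounded in absolute value by an integer $c$. For each unordered pair $\{a,b\}$, fix an order $l$ of the other alternatives and take:

- $c+X_{ab}$ voters with the order $ab\,l$;
- $c-X_{ab}$ voters with the order $ba\,l$;
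- $c$ voters with the reverse of each of these two orders.

This uses $n_0=4c\binom m2$ voters and gives $a$ a margin of $2X_{ab}$ over $b$. To reach any $n\ge n_0$, add fixed pairs of opposite ballots and at most one further fixed ballot. Call the resulting profile $R(X)$. If row $x$ of $X$ is positive off the diagonal, then $x$ is a strict Condorcet winner in $R(X)$.

Let $\mathbf 1_B$ be the indicator vector of $B$. Compared with $R(0)$, the count of $B$ gives each $a\in B$ exactly $(X\mathbf 1_B)_a$ more first places and as many fewer second places. Nothing else changes. So this count depends only on $X\mathbf 1_B$.

*Step 2: the adversary.* Given sets $B_1,\dots,B_{m-2}$, we construct rational skew-symmetric matrices $X_j$ and sets $A_j$ of size $m-j$, depending only on $B_1,\dots,B_j$, such that:

1. $X_j$ vanishes on $A_j\times A_j$ and is positive on $A_j\times(A\setminus A_j)$;
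2. for each $x\in A_j$, there is a rational vector $u_x$ that agrees with $\mathbf 1_{\{x\}}$ on $A_j$ and is orthogonal to $\mathbf 1_{B_1},\dots,\mathbf 1_{B_j}$;
3. $X_j\mathbf 1_{B_i}=X_i\mathbf 1_{B_i}$ for $1\le i\le j$.

Start with $X_0=0$, $A_0=A$ and $u_x=\mathbf 1_{\{x\}}$. Given stage $j$, put $v=\mathbf 1_{B_{j+1}}$. Choose $z\in A_j$ with $u_z\cdot v\ne0$ if possible, and any $z\in A_j$ otherwise. Set $A_{j+1}=A_j\setminus\{z\}$ and
$$X_{j+1}=X_j+\delta\sum_{x\in A_{j+1}}\bigl(u_xu_z^{\top}-u_zu_x^{\top}\bigr).$$

On $A_j\times A_j$, this changes only the entries $(x,z)$ and $(z,x)$ with $x\in A_{j+1}$, which become $\delta$ and $-\delta$. A sufficiently small rational $\delta>0$ keeps all positive entries of $X_j$ positive, so property 1 holds. The added matrix annihilates $\mathbf 1_{B_1},\dots,\mathbf 1_{B_j}$, so property 3 holds. For property 2, replace each $u_x$ by
$$u_x-\frac{u_x\cdot v}{u_z\cdot v}\,u_z,$$
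or leave the vectors unchanged if all of them are orthogonal to $v$.

At the end, $A_{m-2}=\{x,y\}$. For a sufficiently small rational $\delta>0$, put
$$X^{\pm}=X_{m-2}\pm\delta\bigl(u_xu_y^{\top}-u_yu_x^{\top}\bigr).$$
Row $x$ of $X^+$ and row $y$ of $X^-$ are positive off the diagonal. Moreover, $X^\pm\mathbf 1_{B_i}=X_i\mathbf 1_{B_i}$ for every $i$.

*Step 3: a common electorate.* There are finitely many sequences of $m-2$ subsets of $A$, so Step 2 produces finitely many matrices. Multiply all of them by one positive integer that clears their denominators, and let $c$ bound their entries. This fixes $n_0$ as a function of $m$ alone.

Let $n\ge n_0$ and consider any $(m-2)$-count procedure. Answer its $j$th request $B_j$ with the count of $B_j$ in $R(X_j)$. Both $R(X^+)$ and $R(X^-)$ agree with all the answers, and they have different strict Condorcet winners. The procedure fails on one of them. ∎
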